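# A Short Proof of Block Recovery by Matching Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*— Peotta and Vandergheynst proved that, under a block incoherence condition, Matching Pursuit applied to a signal spanned by $m$ blocks selects atoms only from those blocks and converges exponentially. We prove their theorem and their explicit rate, under the same hypothesis, with two chains of scalar inequalities. The first is the classical largest-coefficient estimate. The second reuses it to get the rate, so no matrix inverse, eigenvalue bound or compactness argument is needed. A variant gives a weaker sufficient condition in terms of the redundancy of the blocks, and repairs a further rate bound of the same authors that is false as stated.**

## I. Introduction

Redundant dictionaries make it possible to describe a signal with few atoms, and Matching Pursuit (MP) [2] is one of the simplest ways to look for such a description. Guarantees for greedy algorithms often ask that all atoms be nearly orthogonal, as in the work of Tropp [3] and of Gribonval and Vandergheynst [4]. Peotta and Vandergheynst [1] relaxed this by grouping the atoms into blocks, inside which two atoms may be arbitrarily close. Their main theorem [1, Theorem 2] gives a condition under which MP never leaves the correct blocks and converges exponentially. A separate result [1, Theorem 3] makes the rate explicit. (Numbering and statements refer to the authors' manuscript of [1].)

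Both proofs go through the Gram matrix of a basis extracted from the correct blocks. For selection, a pseudoinverse is bounded with operator norms and a Neumann series, following [3]. For the rate, the $\ell_1$ and $\ell_2$ norms of the coefficients are compared, and a singular value is bounded with Geršgorin's theorem.

For ordinary sparsity a more elementary selection argument is well known: test the residual against the atom with the largest coefficient. It appears in Donoho, Elad and Temlyakov [5] and in the textbook treatment [6, Theorem 5.14]. Ben-Haim and Eldar [7] extended the analysis of [5] to an algorithm that selects whole non-redundant blocks. The shortest route we know from existing arguments is to combine this selection step with a separate proof of convergence. That proof uses either compactness [2], which gives no explicit rate, or the spectral estimate just described.

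Our contribution is to remove the separate proof. The selection step bounds every coefficient of the residual in terms of its largest correlation with an atom, and this bound yields exactly the rate of [1] in one more line. The largest-coefficient idea is not ours, nor is the standard device of pairing a residual with its own expansion [8], [1]. We have not found the two combined in this way in the literature.

Section II fixes the notation, and Section III contains the whole proof. The remaining sections are not needed for it. Section IV strengthens the theorem by the same method, and Section V gives two examples, one of which contradicts [1, Theorem 4].

## II. Block Incoherent Dictionaries

A dictionary $\mathcal D$ is a finite set of unit vectors, called atoms, in $\mathbb R^d$ or $\mathbb C^d$. It is partitioned into blocks $B_1,\dots,B_P$. For a set $J$ of indices we write $B_J=\bigcup_{i\in J}B_i$ and $\mathcal V_J=\operatorname{span}(B_J)$. We put $\mathcal V_i=\operatorname{span}(B_i)$ and $K=\max_i\dim\mathcal V_i$. Norms are Euclidean, inner products are linear in the first argument, and

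$$M_i(x)=\max_{h\in B_i}|\langle x,h\rangle|,\qquad M(x)=\max_i M_i(x).$$

The next two notions are those of [1].

*Definition 1:* The *cumulative block coherence* is

$$\mu_{1_B}(s)=\max_{|J|=s}\ \max_{g\in\mathcal D\setminus B_J}\ \sum_{i\in J}M_i(g),$$

where an empty sum or maximum is zero.

*Definition 2:* The *disparity* $\xi=\xi(\mathcal D)$ is the least number such that every block $B_i$ contains a basis $S_i$ of $\mathcal V_i$ with

$$\sum_{h\in S_i\setminus\{u\}}|\langle h,u\rangle|\le\xi\qquad\text{for all }u\in S_i. \tag{1}$$

Fix such bases and let $S_J=\bigcup_{i\in J}S_i$. This set spans $\mathcal V_J$ and has at most $K$ atoms in each block. Hence Definition 1 gives

$$\sum_{h\in S_J}|\langle h,g\rangle|\le K\mu_{1_B}(|J|)\qquad\text{for all }g\in\mathcal D\setminus B_J. \tag{2}$$

## III. Exact Block Selection

MP starts from $r_0=f$. While $r_n\ne0$, it selects any atom $g_n$ with $|\langle r_n,g_n\rangle|=M(r_n)$ and sets $r_{n+1}=r_n-\langle r_n,g_n\rangle g_n$. If a residual vanishes, the algorithm stops and all later residuals are taken to be zero. By Pythagoras' theorem,

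$$\|r_{n+1}\|^2=\|r_n\|^2-M(r_n)^2. \tag{3}$$

*Theorem 1 ([1, Theorems 2 and 3]):* Let $f\in\mathcal V_I$ with $|I|=m\ge1$, and suppose that

$$K\mu_{1_B}(m)+\xi+K\mu_{1_B}(m-1)<1. \tag{4}$$

Put $\delta=1-\xi-K\mu_{1_B}(m-1)$, so that $0<\delta\le1$. Then:

1) every atom selected by MP belongs to $B_I$;
2) $\|r_n\|^2\le\left(1-\dfrac{\delta}{Km}\right)^n\|f\|^2$ for all $n\geq 1$.

*Proof of Theorem 1.* Let $r\in\mathcal V_I$ be nonzero, and take any expansion $r=\sum_{h\in S_I}c_hh$. Let $c=\max_h|c_h|>0$ be attained at $u\in S_j$, where $j\in I$.

In $\langle r,u\rangle=\sum_h c_h\langle h,u\rangle$, the term $h=u$ has modulus $c$. The other atoms of $S_j$ contribute at most $c\,\xi$ by (1). The remaining atoms contribute at most $cK\mu_{1_B}(m-1)$ by (2) with $J=I\setminus\{j\}$. Thus $c\delta\le|\langle r,u\rangle|\le M(r)$. By (2) and (4), every atom $g\notin B_I$ satisfies

$$|\langle r,g\rangle|\le cK\mu_{1_B}(m)<c\delta\le M(r). \tag{5}$$

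Since $|S_I|\le Km$, the same bound $c\delta\le M(r)$ gives

$$\|r\|^2=\sum_{h\in S_I}c_h\langle h,r\rangle\le Km\,c\,M(r)\le\frac{Km}{\delta}\,M(r)^2. \tag{6}$$

Now suppose $0\ne r_n\in\mathcal V_I$. By (5), $g_n\in B_I$, so $r_{n+1}\in\mathcal V_I$. By (3) and (6), $\|r_{n+1}\|^2\le(1-\delta/(Km))\|r_n\|^2$. Both claims follow by induction from $r_0=f$. □

The proof never needs $S_I$ to be linearly independent, since any expansion will do. It also measures the coefficients only by their largest modulus. The eigenvalue bound in [1] is needed only because the coefficients are there measured in $\ell_2$.

## IV. Rate of Convergence for Redundant Blocks

Theorem 1 gains nothing from the extra atoms that a block may have beyond its basis. To use them, we replace the largest coefficient by the largest block component. As in [1], let the *redundancy factor* $\beta$ be the largest number such that

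$$M_i(v)\ge\beta\|v\|\qquad\text{for all }i\text{ and all }v\in\mathcal V_i. \tag{7}$$

In the real case, $\beta$ is the least inradius of the symmetric convex hulls of the blocks, each taken in its own span. Inradii are a standard tool in subspace-preserving recovery [9]. Elhamifar and Vidal [10] split signals into block components to analyse convex programs with redundant blocks, and obtained conditions similar in shape to (8), in terms of angles between subspaces.

*Theorem 2:* Let $f\in\mathcal V_I$ with $|I|=m\ge1$, and suppose that

$$\mu_{1_B}(m)+\mu_{1_B}(m-1)<\beta^2. \tag{8}$$

Then every atom selected by MP belongs to $B_I$, and for all $n\geq 1$

$$\|r_n\|^2\le\left(1-\frac{\beta^2-\mu_{1_B}(m-1)}{m}\right)^n\|f\|^2. \tag{9}$$

The following lemma takes the place of (2).

*Lemma 1:* For $v\in\mathcal V_i$ and any vector $x$, we have $\beta|\langle v,x\rangle|\le\|v\|\,M_i(x)$.

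*Proof of Lemma 1.* Neither side changes if $x$ is replaced by its orthogonal projection onto $\mathcal V_i$. For $x\in\mathcal V_i$, use the Cauchy–Schwarz inequality and (7). □

*Proof of Theorem 2.* Put $\gamma=\beta^2-\mu_{1_B}(m-1)$. By (8), both $\beta$ and $\gamma$ are positive. Write a nonzero $r\in\mathcal V_I$ as $\sum_{i\in I}v_i$ with $v_i\in\mathcal V_i$, and let $t=\|v_j\|>0$ be the largest of the norms $\|v_i\|$. By (7), some $u\in B_j$ has $|\langle v_j,u\rangle|\ge\beta t$. Lemma 1 with $x=u$ gives

$$\beta M(r)\ge\beta|\langle r,u\rangle|\ge\beta^2t-t\sum_{i\in I\setminus\{j\}}M_i(u)\ge t\gamma .$$

Now apply the lemma with $x$ an atom $g\notin B_I$, and then with $x=r$:

$$\beta|\langle r,g\rangle|\le t\mu_{1_B}(m)<t\gamma\le\beta M(r),$$

$$\|r\|^2=\sum_{i\in I}\langle v_i,r\rangle\le\frac{mt}{\beta}M(r)\le\frac m\gamma M(r)^2 .$$

These replace (5) and (6), and the induction is the same as before. □

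Theorem 2 contains Theorem 1. Indeed, assume (4), and expand $v\in\mathcal V_i$ in $S_i$ with largest coefficient modulus $c$. As in Section III, $c(1-\xi)\le M_i(v)$ and $\|v\|^2\le KcM_i(v)$. Therefore $\beta^2\ge(1-\xi)/K$, so (8) holds and $\gamma\ge\delta/K$.

## V. Block Incoherent Dictionary Examples

The first example shows that the constants cannot be improved in general, either in the selection conditions or in the decay at a single step. It is a block version of the familiar construction with equal negative inner products; see for instance [11], [12].

*Example 1:* Let $K\ge1$, $m\ge2$ and $0<\tau<1/(Km)$. Take $m+1$ blocks, each made of $K$ orthonormal atoms, with inner product $-\tau$ between atoms of different blocks. Such atoms exist in $\mathbb R^{K(m+1)}$, because the prescribed Gram matrix is symmetric and strictly diagonally dominant with unit diagonal, hence positive definite.

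Here $\xi=0$, $\beta^2=1/K$ and $\mu_{1_B}(s)=s\tau$ for $s\le m$. So $\delta=1-K(m-1)\tau$, and both (4) and (8) say that $Km\tau<\delta$, that is, $\tau<1/(K(2m-1))$. Let $f$ be the sum of all atoms in the first $m$ blocks, which form $B_I$. Then

$$\langle f,h\rangle=\delta\ \ (h\in B_I),\qquad \langle f,g\rangle=-Km\tau\ \ (g\notin B_I),\qquad \|f\|^2=Km\delta .$$

If $Km\tau=\delta$, MP may start with a wrong atom, and if $Km\tau>\delta$ it must. If $Km\tau<\delta$, then (3) gives

$$\frac{\|r_1\|^2}{\|f\|^2}=1-\frac{\delta}{Km}>1-\frac{\beta^2}{m}. \tag{10}$$

Thus the bounds of Theorems 1 and 2 are attained at $n=1$.

Inequality (10) contradicts [1, Theorem 4], which asserts the bound $\|r_n\|^2\le(1-\beta^2/m)^n\|f\|^2$ under (4). That assertion rests on [1, Lemma 1], stated without proof, which claims $\|f\|^2\le\sum_{i\in I}\|f^i\|^2$ for the orthogonal projections $f^i$ of $f$ onto the $\mathcal V_i$. Here the sum is $Km\delta^2$, which is less than $\|f\|^2$. Bound (9) is a valid replacement, and agrees with the asserted bound when the blocks are mutually orthogonal.

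The second example shows that (8) is strictly weaker than (4).

*Example 2:* We take the dictionary of [1, Example 2] with eight atoms per block. Let $d\ge8$ be even, let $(e_k)$ be an orthonormal basis of $\mathbb R^d$ indexed modulo $d$, and let $0<\alpha<\pi/2$. For $i$ modulo $d/2$, put

$$a_i=e_{2i},\qquad b_i=e_{2i+1}\cos\alpha+e_{2i+2}\sin\alpha,$$

$$B_i=\{a_i\cos(p\pi/8)+b_i\sin(p\pi/8):\ p=0,\dots,7\}.$$

Then $K=2$, $\xi=0$ and $\beta=\cos(\pi/16)$. An atom $xa_i+yb_i$ projects to $(x\sin\alpha)\,b_{i-1}$ in $\mathcal V_{i-1}$ and to $(y\sin\alpha)\,a_{i+1}$ in $\mathcal V_{i+1}$, and is orthogonal to all more distant blocks. Hence $\mu_{1_B}(s)=\sqrt2\sin\alpha$ for $2\le s<d/2$, the maximum being attained at $p=2$.

For $3\le m<d/2$, condition (4) reads $4\sqrt2\sin\alpha<1$, which allows angles up to about $10.2^\circ$. Condition (8) reads $2\sqrt2\sin\alpha<\cos^2(\pi/16)$, which allows angles up to about $19.9^\circ$.

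## VI. Conclusions

Under the hypothesis of Peotta and Vandergheynst, correct block selection and the explicit exponential rate both follow from the single estimate $c\delta\le M(r)$. Applied to block components, the same reasoning gives the weaker condition (8) and the rate (9). Our sharpness example concerns one step only, and we have not determined the best asymptotic rate.
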